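# Estimating Mixture Entropy with $k$-wise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy of a mixture is commonly estimated from distances between pairs of its components. We ask how accurate any such estimator can be, and how many components must be compared at once to do better. For arbitrary mixtures of $N$ components, we find a threshold at $k\approx\sqrt N$. Comparisons of $k$ components leave the entropy uncertain by $(1+o(1))\ln(N/k^2)$ nats well below the threshold, and by $\exp(-\Theta(k^2/N))$ nats well above it. Explicit estimators attain both rates. For Gaussian mixtures, pairs still leave an uncertainty of $(1-o(1))\ln N$, and no fixed $k$ gives bounded error. Our main result is that polylogarithmic $k$ nevertheless suffices: comparisons of $(\varepsilon^{-1}\ln N)^{O(1)}$ components at a time determine the entropy of every Gaussian mixture to within $\varepsilon$. This requires no assumption on the dimension, weights, means, covariances or separation. The proof rests on a local-to-global lemma for algebras generated by low-rank matrices. The results carry over to mutual information and channel capacity.

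## I. Introduction

A mixture describes a random variable that is generated by choosing one of $N$ component distributions and then sampling from it. Its entropy is needed when computing the rate of a channel with finitely many inputs, and when optimizing information-theoretic objectives. The entropy of each component is usually known, but the entropy of the mixture depends on how all the components overlap.

Most analytic estimators describe this overlap one pair at a time. Huber et al. [1] used the integrals $\int p_ip_j$, as does the recent estimator of Lee [2]. Kolchinsky and Tracey [3], building on [4, 5], introduced a family of estimators indexed by a pairwise distance. They showed that the Bhattacharyya distance yields a lower bound, that the Kullback–Leibler (KL) divergence yields an upper bound, and that the two meet when the components form well-separated clusters. They left open whether better bounds exist, and whether theirs are optimal within some class. Later work has improved the guarantees for separated components [6, 7] and developed polynomial approximations that involve more than two components at a time [8, 9]. To our knowledge, it was not known how many components *must* be involved.

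In this paper, we study all estimators that see the components $k$ at a time. Such an estimator may know everything about the relative position of each set of $k$ components, and may combine this information in any way.

For arbitrary components, we determine the optimal worst-case error throughout the range $2\le k<N$. It is bounded exactly when $k$ is at least of order $\sqrt N$.

For Gaussian components, we first give two mixtures that look identical in pairs. One attains the upper bound of [3] and the other attains the lower bound, up to additive constants, although the bounds are almost $\ln N$ apart. No pairwise method can therefore close the gap between them. We then show that the order needed for bounded error lies between a multiple of $\ln\ln N$ and a power of $\ln N$. The upper bound is our main result. It holds for arbitrarily ill-conditioned covariances, and it separates Gaussian mixtures exponentially from general ones.

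Section II defines the class of estimators. Section III treats arbitrary mixtures, and Section IV treats Gaussian mixtures. Section V gives consequences for mutual information, and Section VI discusses limitations. The algebraic lemma behind the main result is proved in Appendix A.

## II. Background and Definitions

Let $X\in\mathbb R^d$ have density $p_X=\sum_{i=1}^Nc_ip_i$, where each $p_i$ has finite entropy. Let $C\in[N]=\{1,\dots,N\}$ be the component label. Then
$$H(X)=H(X|C)+I(X;C)=H(X|C)+H(C)-H(C|X).\tag{1}$$
The estimators of [3] are
$$\hat H_D=H(X|C)-\sum_ic_i\ln\sum_jc_je^{-D(p_i\|p_j)}.\tag{2}$$
They satisfy $\hat H_{\rm BD}\le H(X)\le\hat H_{\rm KL}\le H(X|C)+H(C)$, where ${\rm BD}(p\|q)=-\ln\int\sqrt{pq}$.

Consider two mixtures on $\mathbb R^d$ with the same weights and with components $p_i$ and $p_i'$. We call them **$k$-equivalent** if, for every $S\subseteq[N]$ with $|S|\le k$, some volume-preserving affine map $T_S$ carries $p_i$ to $p_i'$ for all $i\in S$. The map may depend on $S$.

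A **$k$-wise estimator** is any function that takes the same value on $k$-equivalent mixtures. For example, every function of the weights, the component entropies, the integrals $\int p_ip_j$ and all pairwise $f$-divergences is a 2-wise estimator.

Define
$$\Delta(N,k)=\sup|H(X)-H(X')|,$$
where the supremum is over $k$-equivalent mixtures of $N$ components, with any weights and in any dimension. Define $\Delta_{\rm G}(N,k)$ in the same way for Gaussian components.

The best $k$-wise estimator returns the midpoint of the range of entropies in each equivalence class, so its worst-case error is $\Delta/2$. The best $k$-wise upper and lower bounds each have worst-case error $\Delta$. By Equation (1), $\Delta\le\ln N$. Both $\Delta$ and $\Delta_{\rm G}$ are nondecreasing in $N$, since a component can be duplicated. All our lower bounds use orthogonal maps $T_S$, so they also apply to estimators that use Euclidean quantities such as Wasserstein distances.

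We will use the representation
$$u\ln u=\kappa u+\int_0^\infty\big(e^{-tu}-1+tu\,\mathbf 1\{t\le1\}\big)\frac{dt}{t^2},\qquad u\ge0.\tag{3}$$
It holds for a suitable constant $\kappa$, because both $u\ln u$ and the integral vanish at $0$ and have second derivative $1/u$.

Throughout, $K$ denotes a positive absolute constant whose value may change, and the constants in $O(\cdot)$ are absolute. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

## III. Estimators Based on $k$-wise Comparisons

### A. Overview

**Theorem 1.** *Let $2\le k<N$ and $\Lambda=N/k^2$. Then*
$$\ln\Lambda-\ln\ln\Lambda-K\le\Delta(N,k)\le\ln\Lambda+\tfrac32\qquad\text{if }\Lambda\ge3,$$
$$K^{-1}e^{-Kk^2/N}\le\Delta(N,k)\le Ke^{-k^2/(KN)}\qquad\text{if }\Lambda\le3.$$

The same threshold governs approximate inclusion–exclusion, in which the probability of a union of $N$ events is estimated from intersections of at most $k$ of them [10, 11]. We derive an exact identity that connects mixture entropy to that problem. The polynomials we then use are adapted from the literature on it and on quantum search [10–13]. Polynomial approximation and moment matching play similar roles in estimating entropy from samples [14, 15].

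### B. Upper Bound

Let $g$ be a polynomial of degree at most $k$ with $g(0)=1$ and $g(1)=0$. Expand it as $g(m)=\sum_{j=0}^ka_j\binom{N-m}{j}$. With $u_S=\sum_{i\in S}c_ip_i$, define the $k$-wise estimator
$$\hat H_g=-\sum_{1\le|S|\le k}a_{|S|}\int u_S\ln u_S\,dx .$$
For fixed $x$ and $t>0$, let $\xi$ be a sum of $N$ independent Bernoulli variables with means $1-e^{-tc_ip_i(x)}$. We show that
$$H(X)-\hat H_g=\int\!\!\int_0^\infty\mathrm E\big[g(\xi)\mathbf 1\{\xi\ge2\}\big]\frac{dt}{t^2}\,dx.\tag{4}$$

Put $\gamma_S=\mathbf 1\{S=[N]\}-a_{|S|}$, where $a_j=0$ for $j>k$. Since $\mathrm E\binom{N-\xi}{j}=\sum_{|S|=j}e^{-tu_S}$,
$$\sum_S\gamma_Se^{-tu_S}=\Pr(\xi=0)-\mathrm Eg(\xi)=-\mathrm E\big[g(\xi)\mathbf 1\{\xi\ge2\}\big].$$
The right side vanishes to second order at $t=0$, so $\sum_S\gamma_S=\sum_S\gamma_Su_S=0$. Equation (3) then gives
$$\sum_S\gamma_Su_S\ln u_S=\int_0^\infty\sum_S\gamma_Se^{-tu_S}\frac{dt}{t^2}.$$
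Integrating over $x$ proves Equation (4).

To choose $g$, we use the Fejér kernel
$$f_n(m)=\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^2,\qquad\sin^2\theta=\frac mN .$$
This is a polynomial in $m$ of degree $n-1$. It satisfies $f_n(0)=1$ and $0\le f_n(m)\le\min\{1,N/(n^2m)\}$ on $(0,N]$.

First take $g(m)=(1-m)f_k(m)$, so that $0\le-g(m)\le\min\{m-1,\Lambda\}$ for $2\le m\le N$. Writing $s=tp_X(x)$, we have
$$\mathrm E(\xi-1)_+=\mathrm E\xi-1+\Pr(\xi=0)\le s-1+e^{-s}\le\min\{s,s^2/2\}.$$
Substituting $s$ for $t$ in Equation (4) gives
$$0\le\hat H_g-H(X)\le\int_0^\infty\min\{s^2/2,s,\Lambda\}\frac{ds}{s^2}\le\ln\max\{\Lambda,1\}+\tfrac32 .\tag{5}$$

Next suppose that $h=\lfloor k^2/(81N)\rfloor\ge1$. Following the construction in [12], set
$$n_0=\lceil2\sqrt{N/h}\rceil,\qquad n_j=\lceil\pi\sqrt{N/j}\rceil,\qquad\kappa_j=\frac Nj\sin^2\frac\pi{n_j}\le1,$$
$$g(m)=f_{n_0}(m)^h\prod_{j=1}^hf_{n_j}(\kappa_jm).$$
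The degree of $g$ is at most $(2+2\pi)\sqrt{Nh}\le k$. The $j$th factor of the product vanishes at $m=j$, and $0\le g(m)\le4^{-h}$ for $h<m\le N$. Since $\Pr(\xi\ge2)\le\min\{1,s^2/2\}$, Equation (4) gives
$$0\le H(X)-\hat H_g\le\sqrt2\cdot4^{-h}.\tag{6}$$
Equations (5) and (6) imply the upper bounds in Theorem 1.

### C. Lower Bound

Let $\nu,\nu'$ be distributions on $[N]$ with rational probabilities and equal moments up to order $k-1$. We first show that
$$\Delta(N,k)\ge|\mathrm E_\nu\ln m-\mathrm E_{\nu'}\ln m|.\tag{7}$$

For each nonempty $T\subseteq[N]$, create $n\,\nu(|T|)/\binom{N-1}{|T|-1}$ *atoms* of type $T$. Do the same for $\nu'$, choosing $n$ so that all these numbers are integers. Add atoms of empty type until both systems have the same number $d$ of atoms. Identify the atoms with the balls of radius $1/2$ around the standard basis vectors of $\mathbb R^d$.

Let component $i$ have weight $1/N$ and be uniform on the $n$ atoms whose type contains $i$. Any $s$ components then share
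$$n\,\mathrm E_\nu\tbinom{m-1}{s-1}\Big/\tbinom{N-1}{s-1}$$
atoms. For $s\le k$, this number is the same in both systems. By inclusion–exclusion, the Venn diagram of any $k$ supports has the same cell counts in both, so a permutation of coordinates can serve as $T_S$. The type of the atom containing $X$ has size distributed as $\nu$, and the posterior of $C$ is uniform on that type. Thus $H(C|X)=\mathrm E_\nu\ln m$, which proves Equation (7).

*The case $\Lambda\ge3$.* We may assume that $\Lambda$ exceeds a large constant. Put $b=\lfloor\Lambda\rfloor$. As in [13], use the nodes $x_j=bj^2$ for $1\le j<k$, together with one smaller node, here $x_0=\lfloor b/\ln b\rfloor$. All nodes are less than $N$.

Lagrange interpolation gives rational numbers $\omega_j$ such that $f(0)=\sum_j\omega_jf(x_j)$ whenever $\deg f<k$. Here $\omega_0>0$, and for $j\ge1$,
$$|\omega_j|=\frac{x_0}{bj^2-x_0}\cdot\frac{2\,((k-1)!)^2}{(k-1+j)!\,(k-1-j)!}\le\frac4{j^2\ln b}.$$
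Take
$$\nu\propto\delta_1+\sum_{\omega_j<0}|\omega_j|\,\delta_{1+x_j},\qquad\nu'\propto\sum_{\omega_j>0}\omega_j\,\delta_{1+x_j}.$$
The two normalizing constants are equal and at least $1$, and the moments match. Moreover $\mathrm E_\nu\ln m=O(1)$, while $\mathrm E_{\nu'}\ln m\ge\ln(1+x_0)\ge\ln b-\ln\ln b$. This gives the first lower bound.

*The case $\Lambda\le3$ and $k\le N/8$.* Let $f$ be the best uniform approximation to $\ln m$ on $[N]$ of degree less than $k$, and let $\epsilon$ be its error. By linear programming duality, the right side of Equation (7) has maximum $2\epsilon$. The maximum is attained at a vertex, which is rational.

The polynomial $Q(m)=f(2m)-f(m)-\ln2$ satisfies $|Q|\le2\epsilon$ at $m=1,\dots,n$, where $n=\lfloor N/2\rfloor$, and $Q(0)=-\ln2$. Coppersmith and Rivlin [16] proved that a polynomial of degree at most $k\le n/2$ that is bounded by $1$ at $1,\dots,n$ is bounded by $Ke^{Kk^2/n}$ on $[1,n]$. By the extremal property of Chebyshev polynomials, extrapolating from $[1,n]$ to $0$ costs at most a further factor $e^{2k/\sqrt{n-1}}$. Since $k^2/N\ge1/3$, it follows that $\epsilon\ge K^{-1}e^{-Kk^2/N}$.

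*The case $\Lambda\le3$ and $k>N/8$.* Let $\nu,\nu'$ be the laws of $1+{\rm Bin}(N-1,1/2)$ conditioned to be even and odd. Their moments agree up to order $N-2$. Taking the $(N-1)$st finite difference of the logarithm, the right side of Equation (7) equals
$$2^{2-N}\int_0^\infty\frac{(N-1)!\,dt}{(t+1)\cdots(t+N)}\ge\frac{2^{2-N}}{N(N+1)}.$$
Since $N<64k^2/N$, this completes the proof of Theorem 1. ∎

## IV. Gaussian Mixtures

### A. Overview

Now let $p_i=\mathcal N(\mu_i,\Sigma_i)$. If the covariances are all equal, pairs determine the entropy, because the Mahalanobis distances fix the configuration of the means. With unequal covariances, this fails almost completely.

**Theorem 2.** *For $N\ge3$,*
$$\Delta_{\rm G}(N,2)\ge\ln N-\tfrac32\ln\ln N-4.$$
*For $2\le k<N$, we have $\Delta_{\rm G}(N,k)\ge e^{-Kk}\ln N$.*

Bounded error therefore requires $k$ at least of order $\ln\ln N$. Our main result shows that it requires far less than $\sqrt N$.

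**Theorem 3.** *Let $N\ge2$ and $0<\varepsilon\le1/2$. If $k\ge K\varepsilon^{-16}\ln^{31}(N/\varepsilon)$, then $\Delta_{\rm G}(N,k)\le\varepsilon$.*

We will use the real form of the Specht–Wiegmann theorem (see [17, 18]).

**Trace criterion.** *Two finite tuples of real square matrices of the same size satisfy $Y_a'=UY_aU^T$ for a single orthogonal $U$ if and only if every product of the matrices and their transposes has the same trace in both tuples.*

This criterion shows that the information available to a $k$-wise estimator has a closed form. For $W=\Sigma_i^{-1}\Sigma_{j_1}\cdots\Sigma_i^{-1}\Sigma_{j_m}$ with $m\ge0$, consider
$$|\Sigma_i|,\qquad\operatorname{tr}W,\qquad(\mu_j-\mu_i)^TW\Sigma_i^{-1}(\mu_l-\mu_i).\tag{8}$$
The shortest of these expressions are the terms in the Gaussian KL divergence.

Two Gaussian mixtures with the same weights are $k$-equivalent exactly when the quantities (8) agree whenever at most $k$ distinct indices appear. To see sufficiency, normalize $p_i$ to $\mathcal N(0,I)$ and adjoin a basis vector $e_0$. Then apply the criterion to the matrices $\Sigma_j\oplus0$, $\mu_je_0^T+e_0\mu_j^T$ and $e_0e_0^T$.

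### B. Lower Bound for Pairs

Take equal weights, zero means, $d=2N-2$ and $v=\ln^3N$. In the first mixture, component $i$ has diagonal covariance. Its variance is $v$ in coordinate $i$ and in the last $N-2$ coordinates, and is $1$ elsewhere. In the second mixture, the values $1$ and $v$ are interchanged.

In either mixture, two distinct components have the variance patterns $(v,1)$ and $(1,v)$ once each, and the patterns $(1,1)$ and $(v,v)$ exactly $N-2$ times each. The mixtures are therefore 2-equivalent.

In the first mixture, guess $C$ to be the index of the largest of $|X_1|,\dots,|X_N|$. Comparing each with the threshold $2\sqrt{\ln N}$ shows that the error probability is at most $2/\ln N+1/N$. Fano's inequality gives
$$I(X;C)\ge\ln N-4.$$
In the second mixture, the last $N-2$ coordinates carry no information. Using $\mathcal N(0,vI)$ as a reference distribution for the others gives
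$$I(X';C)\le{\rm KL}\big(\mathcal N(0,1)\,\|\,\mathcal N(0,v)\big)\le\tfrac12\ln v=\tfrac32\ln\ln N .$$
This proves the first part of Theorem 2.

For both mixtures, Equation (2) gives
$$\hat H_{\rm BD}-H(X|C)\ge-\ln\Big(\frac1N+\frac2{\sqrt v}\Big)\ge\tfrac12\ln v-\ln3.$$
Hence $\hat H_{\rm KL}\le H(X)+4$ and $\hat H_{\rm BD}\ge H(X')-\ln3$. On these pairwise data, no valid 2-wise bound improves either bound of [3] by more than four nats.

### C. Lower Bound for Higher Orders

Let $n=k+1$, and let $\phi$ be the standard Gaussian density on $\mathbb R^n$. For $s=\pm1$, take equal weights and the Gaussian components
$$p_j^s(x)=\tfrac{\sqrt3}2\,\phi(x)\,e^{s_jx_jx_{j+1}/2},\qquad j\in[n],$$
where $x_{n+1}=x_1$, $s_1=\dots=s_{n-1}=1$ and $s_n=s$. Each component corresponds to an edge of a cycle. Once any edge is omitted, changing the signs of coordinates carries one system to the other. The two mixtures are thus $k$-equivalent.

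Put $U_s=\sum_je^{s_jx_jx_{j+1}/2}$. Under $\phi$, neither $\mathrm EU_s$ nor $\mathrm E[U_s\ln\phi]$ depends on $s$. By Equation (3), the two entropies differ by
$$\frac{\sqrt3}{2n}\left|\int_0^\infty\mathrm E\big[e^{-tU_+}-e^{-tU_-}\big]\frac{dt}{t^2}\right|.$$

For $a>0$, write $\exp(-te^{\pm a/2})=\alpha_t(a)\mp\beta_t(a)$, so that $\beta_t(a)>0$. The signs of the products $x_jx_{j+1}$ are independent of their magnitudes, and are uniform subject to having product $1$. When $e^{-tU_s}$ is expanded and averaged over these signs, only the all-$\alpha$ and all-$\beta$ terms survive. The difference of entropies is therefore
$$\frac{\sqrt3}{n}\int_0^\infty\mathrm E\prod_{j=1}^n\beta_t(|x_jx_{j+1}|)\,\frac{dt}{t^2}\ge e^{-Kn}.$$
The inequality follows by restricting $t$ and every $|x_j|$ to $[1,2]$.

Now take $m=\lfloor\ln N/\ln n\rfloor$ independent copies of each mixture. The resulting Gaussian mixtures have $n^m\le N$ components. They are $k$-equivalent, since $T_S$ can be chosen separately in each factor. Their entropies differ by at least $me^{-Kn}$, which completes the proof of Theorem 2. ∎

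### D. Upper Bound

In the last example, the difference between the mixtures is hidden in a long cycle, and removing one component destroys it. The following lemma says that, for low-rank matrices, all such long-range structure can be destroyed by removing little weight.

Let $\mathcal B$ be an algebra of real square matrices that contains the identity and is closed under transposition. Given matrices $Y_1,\dots,Y_n$, a *word of length $m$* is a product
$$B_0Y_{j_1}B_1\cdots Y_{j_m}B_m,\qquad B_0,\dots,B_m\in\mathcal B.$$

**Lemma 4.** *Let $Y_1,\dots,Y_n$ be symmetric matrices of rank at most $r$, with weights $w_j\ge0$, and let $0<\delta\le1$. There is a set $J\subseteq[n]$ with $\sum_{j\notin J}w_j\le\delta\sum_jw_j$ and the following property. Every element of the algebra generated by $\mathcal B$ and $\{Y_j:j\in J\}$ is a linear combination of words in $Y_1,\dots,Y_n$ of length*
$$O\big(r^3\delta^{-1}\ln(2rn)\big).$$

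The proof is in Appendix A. For comparison, similarity of two tuples of $d\times d$ matrices can be decided from their subtuples of size $d^2+1$ (see [19]). The bound in Lemma 4 does not depend on the size of the matrices.

We now prove Theorem 3. We split each log-likelihood ratio into a low-rank part and a part with small eigenvalues, as is done for quadratic threshold functions in [20]. Two applications of Lemma 4 align the mixtures on the subspace that carries the low-rank parts. On the orthogonal complement, only second moments matter.

Fix two $k$-equivalent Gaussian mixtures, discard components of weight zero, and put $L=\ln(N/\varepsilon)>1$. Primes refer to the second mixture. It suffices to bound the difference of entropies by $O(\varepsilon)$, since $\varepsilon$ can then be rescaled.

**Step 1: Components of small posterior weight can be removed.**

For $J\ni i$, let
$$\Phi_i(J)=\mathrm E_{p_i}\ln\sum_{j\in J}\frac{c_jp_j}{c_ip_i}.$$
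Then $H(C|X)=\sum_ic_i\Phi_i([N])$, and $0\le\Phi_i([N])\le\ln(1/c_i)$ by Jensen's inequality. The indices with $c_i<e^{-2L}$ contribute at most $2LNe^{-2L}\le\varepsilon$ to this sum. By Equation (1), it is enough to fix $i$ with $c_i\ge e^{-2L}$ and prove that
$$|\Phi_i([N])-\Phi_i'([N])|=O(\varepsilon).\tag{9}$$

Let $\pi_j=c_jp_j/p_X$. Give index $j$ the *posterior weight*
$$w_j=\mathrm E_{p_i}\pi_j+\mathrm E_{p_i'}\pi_j',\qquad\text{so that }\sum_jw_j=2.$$
Passing from $[N]$ to $J$ decreases the integrand of $\Phi_i$ by $-\ln(1-s)$, where $s=\sum_{j\notin J}\pi_j$. If $s\le1/2$, this is at most $2s$. Otherwise, it is at most
$$-\ln\pi_i\le3L+e^{-3L}/\pi_i\le6Ls+e^{-3L}/\pi_i .$$
Since $\mathrm E_{p_i}[1/\pi_i]=1/c_i\le e^{2L}$,
$$0\le\Phi_i([N])-\Phi_i(J)\le6L\sum_{j\notin J}w_j+\varepsilon.\tag{10}$$
The same holds for $\Phi_i'$. We may therefore remove indices other than $i$ of total posterior weight $O(\varepsilon/L)$.

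First remove all $j$ with ${\rm BD}(p_i\|p_j)>3L$. These indices are the same in both mixtures. Because
$$\pi_j\le\min\{1,e^{2L}p_j/p_i\}\le e^L\sqrt{p_j/p_i},$$
their total posterior weight is at most $2Ne^{-2L}\le\varepsilon/L$. Call the remaining set $J_0$.

**Step 2: Splitting the likelihood ratios.**

Apply an affine map to each mixture so that $p_i=p_i'=\mathcal N(0,I)$. This changes neither $\Phi_i$, $\Phi_i'$ nor the $w_j$. For $S\ni i$, the map $T_S$ now preserves $\mathcal N(0,I)$, so it is orthogonal. Write
$$\ln\frac{p_j(x)}{p_i(x)}=-\tfrac12x^TA_jx+b_j^Tx+g_j,\qquad A_j=\Sigma_j^{-1}-I.$$
For $j\in J_0$, the eigenvalues $\lambda_a$ of $A_j$ satisfy
$$\tfrac12\sum_a\ln\cosh\big(\tfrac12\ln(1+\lambda_a)\big)\le{\rm BD}(p_i\|p_j)\le3L.$$
It follows that $\sum_a\min\{\lambda_a^2,1\}=O(L)$.

Put $\eta=\varepsilon L^{-3/2}$. Split $A_j=B_j+R_j$ spectrally, placing in $B_j$ the eigenvalues of magnitude greater than $\eta$. Then
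$$\operatorname{rank}B_j=O(L^4\varepsilon^{-2}),\qquad\|R_j\|\le\eta,\qquad\|R_j\|_F^2=O(L).\tag{11}$$
Adjoin a basis vector $e_0$, extend $R_j$ by zero, and set
$$E=e_0e_0^T,\qquad M_j=(-B_j\oplus0)+b_je_0^T+e_0b_j^T.$$

We treat the two mixtures together by forming the block-diagonal matrices
$$\mathbf E=E\oplus E,\qquad\mathbf M_j=M_j\oplus M_j',\qquad\mathbf R_j=R_j\oplus R_j'.$$
The matrices $\mathbf E$ and $\mathbf M_j$ have rank at most some $r=O(L^4\varepsilon^{-2})$.

Define $\tau(Y\oplus Y')=\operatorname{tr}Y-\operatorname{tr}Y'$. The spectral splitting commutes with orthogonal conjugation, so $k$-equivalence has the following consequence.

> $(\ast)$ The functional $\tau$ vanishes on every product of the matrices $\mathbf E,\mathbf M_j,\mathbf R_j$ that involves at most $k-1$ distinct indices $j$.

It also gives $g_j=g_j'$.

**Step 3: Aligning the two mixtures.**

Apply Lemma 4 to the matrices $\mathbf M_j$, $j\in J_0\setminus\{i\}$, with weights $w_j$, with $\mathcal B=\operatorname{span}\{I,\mathbf E\}$ and with $\delta=\varepsilon/L$. Let $J_1$ consist of $i$ and the retained indices. Note that $\mathbf M_i=\mathbf R_i=0$.

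Let $\mathcal A_1$ be the algebra generated by $I$, $\mathbf E$ and $\{\mathbf M_j:j\in J_1\}$. Each of its elements is a linear combination of products containing at most
$$\ell_1=O(L^{14}\varepsilon^{-7})$$
factors $\mathbf M_j$.

List $\mathbf E$ and the nonzero $\mathbf M_j$, $j\in J_1$, in any order. Define $\mathbf Q_\alpha$ by requiring that $\mathbf Q_1+\dots+\mathbf Q_\alpha$ be the orthogonal projection onto the sum of the ranges of the first $\alpha$ matrices. That projection is a polynomial in the sum of their squares. Thus the $\mathbf Q_\alpha$ are mutually orthogonal projections in $\mathcal A_1$. There are at most $N$ of them, each of rank at most $r$. Write $\mathbf P=P\oplus P'$ for their sum.

For $j\in J_1$, decompose $\mathbf P\mathbf R_j\mathbf P$ into the pieces
$$\mathbf Y_{j\alpha\alpha}=\mathbf Q_\alpha\mathbf R_j\mathbf Q_\alpha,\qquad\mathbf Y_{j\alpha\beta}=\mathbf Q_\alpha\mathbf R_j\mathbf Q_\beta+\mathbf Q_\beta\mathbf R_j\mathbf Q_\alpha\quad(\alpha<\beta).$$
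There are at most $N^3$ pieces. Each is symmetric and has rank at most $2r$, and those with the same $j$ are orthogonal in the Frobenius inner product. Give $\mathbf Y_{j\alpha\beta}$ the weight $w_j\|\mathbf Y_{j\alpha\beta}\|_F^2$. By Equation (11), these weights sum to $O(L)$.

Apply Lemma 4 to the pieces, now with $\mathcal B=\mathcal A_1$ and $\delta=\varepsilon^3/L^4$. Let $\mathcal A_2$ be the algebra generated by $\mathcal A_1$ and the retained pieces. Its elements are linear combinations of products of at most
$$\ell_2=O(L^{17}\varepsilon^{-9})$$
matrices $\mathbf R_j$ and at most $\ell_2+1$ elements of $\mathcal A_1$. After the latter are expanded, each product involves at most
$$\ell_2+(\ell_2+1)\ell_1=O(L^{31}\varepsilon^{-16})$$
indices. This is less than $k$, by hypothesis. By $(\ast)$, $\tau$ vanishes on all of $\mathcal A_2$.

The trace criterion, applied to a basis of $\mathcal A_2$, now gives one orthogonal matrix $U$ such that $Y'=UYU^T$ for every $Y\oplus Y'\in\mathcal A_2$. Since $U$ commutes with $E$, we may change its sign so that $Ue_0=e_0$. Then $U$ acts on $\mathbb R^d$, and we transform the second mixture by $U^T$.

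After this transformation, $M_j'=M_j$ for all $j\in J_1$. The two blocks of each $\mathbf Q_\alpha$ coincide, as do the two blocks of each retained piece. In particular $P'=P$, and only removed pieces contribute to $P(R_j-R_j')P$. Therefore
$$\sum_{j\in J_1}w_j\|P(R_j-R_j')P\|_F^2\le2\sum_{\rm removed}w_j\|\mathbf Y_{j\alpha\beta}\|_F^2=O(\varepsilon^3/L^3).$$
By Markov's inequality, removing further posterior weight $O(\varepsilon/L)$ leaves a set $J\ni i$ on which
$$\|P(R_j-R_j')P\|_F\le\varepsilon/L.\tag{12}$$
By Equation (10), it remains only to compare $\Phi_i(J)$ with $\Phi_i'(J)$.

**Step 4: The remaining directions.**

The range of $P$ contains $e_0$, so $P$ restricts to a projection on $\mathbb R^d$. Write $P^\perp=I-P$. For $x\sim\mathcal N(0,I)$, let $y=Px$ and $z=P^\perp x$. For any matrix $A$, let $q(A)=x^TAx-\operatorname{tr}A$.

Diagonalizing the symmetric part of $A$ gives $\mathrm Ee^{sq(A)}\le e^{2s^2\|A\|_F^2}$ for $|s|\,\|A\|_F\le1/4$. Consequently, for any $m$ matrices $G_1,\dots,G_m$,
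$$\mathrm E\max_a|q(G_a)|=O\big(\ln(2m)\max_a\|G_a\|_F\big).\tag{13}$$

Put $\tilde R_j=R_j-PR_jP$. This matrix satisfies $P\tilde R_jP=0$, $\|\tilde R_j\|\le2\eta$ and $\|\tilde R_j\|_F=O(\sqrt L)$. For $j\in J$, the range of $P$ contains both $b_j$ and the range of $B_j$. Hence
$$\ln\frac{c_jp_j(x)}{c_ip_i(x)}=h_j(y)+u_j(y,z),$$
where $u_j=-\tfrac12q(\tilde R_j)$ and
$$h_j(y)=\ln\frac{c_j}{c_i}+g_j-\tfrac12y^TB_jy+b_j^Ty-\tfrac12\operatorname{tr}R_j-\tfrac12q(PR_jP).$$
Every term of $h_j$ except the last is the same in both mixtures. Equations (12) and (13) thus give $\mathrm E\max_j|h_j-h_j'|=O(\varepsilon)$.

Let $F(a)=\ln\sum_{j\in J}e^{a_j}$. This function is 1-Lipschitz for the maximum norm, and its second derivatives satisfy $\sum_{j,l}|F_{jl}|\le2$. By the Lipschitz property,
$$\Phi_i(J)=\mathrm EF(h+u),\qquad\Phi_i'(J)=\mathrm EF(h+u')+O(\varepsilon).$$

We compare the two expectations by Gaussian interpolation, as in [21]. We differentiate only in $z$, so the possibly very large eigenvalues of $B_j$ never enter. Let $z'$ be an independent copy of $z$, and define
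$$\psi(t)=\mathrm EF\big(h(y)+\sqrt t\,u(y,z)+\sqrt{1-t}\,u'(y,z')\big).$$
Since $P\tilde R_jP=0$, integration by parts gives
$$\mathrm E_z\big[q(\tilde R_j)f(z)\big]=\mathrm E_z\big\langle P^\perp\tilde R_j(2y+z),\nabla f(z)\big\rangle$$
for smooth $f$ whose gradient grows at most polynomially. Also, $\nabla_zq(\tilde R_l)=2P^\perp\tilde R_lx$. It follows that, for $0<t<1$,
$$\frac{d\psi}{dt}=\frac18\,\mathrm E\sum_{j,l}F_{jl}\,(\Gamma_{jl}-\Gamma_{jl}'),\qquad\Gamma_{jl}=2x^T(I+P)\tilde R_jP^\perp\tilde R_lx,\tag{14}$$
where $\Gamma_{jl}'$ is the corresponding form for the second mixture, evaluated at $y+z'$.

The matrices of these quadratic forms have Frobenius norm $O(\eta\sqrt L)$. By Equation (13), replacing every $\Gamma_{jl}$ and $\Gamma_{jl}'$ by its mean changes Equation (14) by $O(\eta L^{3/2})=O(\varepsilon)$. Using $P\tilde R_jP^\perp=P\tilde R_j$, the mean is
$$\mathrm E\Gamma_{jl}=2\operatorname{tr}(\tilde R_j\tilde R_l)=2\operatorname{tr}(R_jR_l)-2\operatorname{tr}(PR_jP\,PR_lP).$$
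The first term on the right is the same in both mixtures, by $(\ast)$. The second differs by $O(\varepsilon/\sqrt L)$, by Equations (11) and (12).

Hence $|\psi(1)-\psi(0)|=O(\varepsilon)$. This proves Equation (9), and with it Theorem 3. ∎

### E. Smooth Estimators

For optimization, it is useful to know that the estimator can be taken to be differentiable.

**Corollary 5.** *Let $k$ be as in Theorem 3. Fix $d$ and a compact set of weights, means and positive definite covariances. Some polynomial in the weights and in the quantities (8), each involving at most $k$ distinct indices, is within $\varepsilon$ of $H(X)$ on that set.*

For fixed $d$, finitely many of the quantities (8) decide $k$-equivalence. This is because the relevant algebra has dimension at most $2(d+1)^2$, and so is spanned by products of at most that many generators. These quantities and the weights define a continuous map, on whose fibers the continuous function $H(X)$ varies by at most $\varepsilon$.

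By compactness, every point in the image has a neighborhood on whose preimage $H(X)$ varies by at most $3\varepsilon/2$. Combining the midpoints of these ranges with a partition of unity gives a continuous estimator with error at most $3\varepsilon/4$. The Weierstrass approximation theorem then gives the polynomial. ∎

## V. Estimating Mutual Information

Equivalent mixtures have the same $H(X|C)$, so all the results above hold unchanged for $I(X;C)$. They also bound the error in estimating $I(X;U)=H(X)-H(X|U)$ when a mixture $U$ is sent through a channel with known $H(X|U)$, the setting considered in [3].

The components $p_1,\dots,p_N$ can also be viewed as a channel with $N$ inputs. The maps $T_S$ do not involve the weights, so we may maximize over the weights. The capacities of two $k$-equivalent channels therefore differ by at most $\Delta(N,k)$, and by at most $\Delta_{\rm G}(N,k)$ when the outputs are Gaussian.

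In the examples of Sections III C and IV B, mutual information is a symmetric concave function of the weights. Equal weights achieve capacity there, so those lower bounds hold for capacity as well. In general, then, subchannels with on the order of $\sqrt N$ inputs are necessary and sufficient to determine capacity to within a constant. For channels with Gaussian outputs and arbitrary input-dependent noise, polylogarithmically many inputs suffice.

## VI. Discussion

We have studied how much of the entropy of a mixture is determined by comparisons of a few components at a time. For general mixtures, Theorem 1 gives the optimal rates together with explicit estimators. For Gaussian mixtures, the worst-case gap between the bounds of Kolchinsky and Tracey reflects information that pairs do not contain. That information is present, to any fixed accuracy, in subsets of polylogarithmic size.

These results concern the information that an estimator needs. They do not give a fast algorithm. The estimators of Section III sum over all subsets of size at most $k$, and Theorem 3 and Corollary 5 establish existence without bounding the cost of evaluation. The exponents in Theorem 3 are large, and we have not tried to optimize them. Our lower bounds use dimensions that grow with $N$, so pairwise estimators may do much better in low dimensions.

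We have not determined the exact order needed for Gaussian mixtures, which lies between $\ln\ln N$ and a power of $\ln N$. It also remains open whether Theorem 3 holds when the quantities (8) are replaced by the less informative $k$-way Chernoff coefficients $\int\prod_{i\in S}p_i^{\alpha_i}$, with $\sum_{i\in S}\alpha_i=1$.

## Appendix A: Removing Little Weight Leaves Only Short Words

We prove Lemma 4 by adapting the ball-growing method of graph partitioning [22, 23] to subspaces. Balls in vector spaces were used for a different problem by Elek and Grabowski [24].

If all weights vanish, take $J=\emptyset$. Otherwise, normalize the weights to sum to $1$ and add $1/n$ to each. The new weights are at least $1/n$ and sum to $2$. It suffices to remove new weight at most $\delta$. Put $\gamma=\delta/(2r)$.

**The construction.** We proceed in rounds $b=1,2,\dots$. Let $J_b$ be the set of indices present at the start of round $b$, with $J_1=[n]$. Let $\mathcal A_b$ be the algebra generated by $\mathcal B$ and $\{Y_j:j\in J_b\}$.

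Round $b$ produces a nonzero subspace $V^b$, orthogonal to the earlier ones and invariant under $\mathcal A_{b+1}$. Since $\mathcal A_{b+1}$ is closed under transposition, the orthogonal projection $P_b$ onto $V^b$ commutes with it.

At the start of round $b$, let $Z=(V^1\oplus\dots\oplus V^{b-1})^\perp$. This subspace is invariant under $\mathcal A_b$. If $Y_jZ=0$ for all $j\in J_b$, stop and set $J=J_b$. Otherwise, choose $j\in J_b$ such that $G=Y_jZ\ne0$.

Let $V_t\subseteq Z$ be the sum of the subspaces $WG$, over words $W$ of length at most $t$ with indices in $J_b$. Define
$$v(t)=\sum_{l\in J_b}w_l\dim(Y_lV_t).$$
Since $Y_j$ is symmetric, $Y_jG=G$, and so $v(0)\ge1/n$. Also, $v(t)\le2r$ for all $t$. There is therefore a $t$ with
$$1\le t\le\rho:=1+\frac{\ln(2rn)}{\ln(1+\gamma)}\qquad\text{and}\qquad v(t)\le(1+\gamma)\,v(t-1).$$

Set $V^b=V_t$, and remove every index $l$ for which $Y_lV_t\ne Y_lV_{t-1}$. For each remaining index, $Y_lV_t=Y_lV_{t-1}\subseteq V_t$. Thus $V^b$ is invariant under $\mathcal A_{b+1}$, as required. The process ends because $\dim Z$ decreases in every round.

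**The weight removed.** Round $b$ removes weight at most
$$v(t)-v(t-1)\le\gamma\sum_{l\in J_b}w_l\dim(Y_lV^b).$$
Fix $l$. If $a<b$ and $l\in J_b$, then $Y_lV^a\subseteq V^a$ and $Y_lV^b\subseteq(V^a)^\perp$. The subspaces $Y_lV^b$ with $l\in J_b$ are thus mutually orthogonal, and their dimensions sum to at most $r$. The total weight removed is at most $2\gamma r=\delta$.

**Short words within one round.** Let
$$\ell=2\rho+r^2(2\rho+1+2r)=O\big(r^3\delta^{-1}\ln(2rn)\big),$$
and let $\mathcal S$ be the span of all words of length at most $\ell$. We claim that, for each $A\in\mathcal A_{b+1}$, there is an $\hat A\in\mathcal A_b\cap\mathcal S$ such that
$$P_bA=\Big(I-\sum_{a<b}P_a\Big)\hat A.\tag{A1}$$

Restrict all operators to the subspace $Z$ of round $b$, and use only indices in $J_b$. The projection $\Pi$ onto $G$ is then a polynomial in $Y_j$ of degree at most $r$.

Let $\mathcal C$ be the algebra generated by the operators $\Pi W\Pi$, where $W$ is a word of length at most $2t+1$. Its dimension is at most $r^2$. The span of the products of at most $m$ generators grows strictly with $m$ until it equals $\mathcal C$. Hence products of at most $r^2$ generators span $\mathcal C$.

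Choose words $W_1,\dots,W_s$ of length at most $t$ such that $V^b=\sum_aW_aG$. The row of operators
$$\Omega=(W_1\Pi,\dots,W_s\Pi)$$
has range $V^b$. Let ${\rm Mat}_s(\mathcal C)$ denote the $s\times s$ matrices with entries in $\mathcal C$. The Gram matrix $\Theta=\Omega^T\Omega$ lies in ${\rm Mat}_s(\mathcal C)$. So does its pseudoinverse $\Theta^+$, which is a polynomial in $\Theta$ without constant term. Moreover, $P_b=\Omega\Theta^+\Omega^T$.

If $A\in\mathcal B$, or if $A=Y_l$ with $l\in J_{b+1}$, then
$$P_bA=P_bAP_b=\Omega\,\Theta^+(\Omega^TA\Omega)\Theta^+\,\Omega^T\in\Omega\,{\rm Mat}_s(\mathcal C)\,\Omega^T.$$
The space on the right is closed under multiplication, and $A\mapsto P_bA$ is multiplicative on $\mathcal A_{b+1}$. The inclusion therefore holds for every $A\in\mathcal A_{b+1}$.

Every element of that space is the restriction to $Z$ of a linear combination of words of length at most $2t+r^2(2t+1+2r)\le\ell$. This proves Equation (A1).

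**Combining the rounds.** We show by induction on $b$ that $P_b\mathcal A_{b+1}\subseteq\mathcal S$. By Equation (A1),
$$P_bA=\hat A-\sum_{a<b}P_a\hat A.$$
The first term lies in $\mathcal S$. For $a<b$, we have $\hat A\in\mathcal A_b\subseteq\mathcal A_{a+1}$, so $P_a\hat A\in\mathcal S$ by the induction hypothesis. This step only takes linear combinations, so word lengths do not accumulate across rounds.

Finally, let $W$ be any word of positive length with indices in $J$. It vanishes on the final subspace $Z$ and commutes with every $P_b$. Therefore $W=\sum_bP_bW\in\mathcal S$. Words of length zero lie in $\mathcal S$ by definition, and the lemma follows. ∎
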